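\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Discounted Thresholds and Sharp Decoupling Bounds\\
for Overlapping Independent Multi-Outcome Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
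\maketitle

\begin{abstract}
For independent multi-outcome events that are bet and settled at different dates, money staked on one event is unavailable for the others until it settles. We study this problem under strict overround, without borrowing or resale, through the single-event threshold at discounted odds,
\[
  \theta(v)=\frac{1-P}{1-e^{v}Q},
\]
where $P$ and $Q$ are the probability and price masses that are active at discount $v$. For every constant relative risk aversion and every calendar, a backward recursion of single-event problems gives a rule that earns at least half of the optimal log certainty equivalent. When the offers are random and independent, the same guarantee holds against a bettor who knows them in advance, and one half is then best possible.

For log utility and known offers, we read $\theta$ as the distribution function of a random index. Optimal growth is at least the expected largest total index of a set of nonoverlapping events. This determines, for each calendar, the exact worst-case ratio of optimal growth to an eventwise convex relaxation. The ratio is $1-(1-1/m)^m$ for $m$ simultaneous events, and its infimum over calendars is $1/2$. In the same setting, when all edge ratios are at most $e^\varepsilon$, the worst relative error of the relaxation, over all calendars and all numbers of events, has exact order $\varepsilon^{1/3}$ as $\varepsilon\to0$.
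\end{abstract}

\section{Introduction}
One multi-outcome event can be solved by sorting its outcomes and locating a threshold; see Kelly \cite{Kelly}, Smoczynski and Tomkins \cite{ST}, and Long \cite{LongSingle}. For simultaneous independent events, Long \cite{LongSupport} shows that the same threshold $(1-P)/(1-Q)$ selects the bets in each event, whatever the utility, provided cash is positive. The stakes remain coupled. They have been studied numerically by Whitrow \cite{Whitrow} and by Tepelyan and Lam \cite{TL}, who also give instance-by-instance bounds on the growth rate, and perturbatively, for a fixed set of events, by Long \cite{LongParlay}. With all parlays available, simultaneous Kelly betting reduces to sequential betting; see Grant, Johnstone, and Kwon \cite{GJK}.

These works treat events that are simultaneous or consecutive. In an actual book they overlap: a wager on a season ties up money while hundreds of matches are bet and settled. The bettor then faces a dynamic program whose state includes every unsettled position. Related lock-up problems are treated by continuous-time control in Ang, Papanikolaou, and Westerfield \cite{APW} and by numerical policies in Luxenberg et al.\ \cite{Lux}. We know of no earlier approximation guarantee for Kelly betting on a general calendar.

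The aim of this paper is to determine how much of that problem can be solved one event at a time. Our starting point is the observation in \cite{LongSupport} that the threshold moves when cash becomes scarce. We charge for scarcity by multiplying the prices of an event by $e^v$, and we keep the whole curve $v\mapsto\theta(v)$ of resulting thresholds. These curves define an eventwise upper bound $D$ for the optimal value $\OPT$. For independent events with strict overround, and without borrowing or resale, we prove three results.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.2em]
\item For every CRRA utility, an explicit eventwise rule earns at least half of the optimal log certainty equivalent. This remains true when offers are random and independent and the benchmark foresees them, and in that setting no strategy can guarantee more (Theorem \ref{thm:half}).
\item For log utility and known offers, $\theta$ is the distribution function of an index, and optimal growth dominates the value of an interval packing problem with independent indices as weights (Theorem \ref{thm:index}). The worst value of $\OPT/D$ on a given calendar is exactly the correlation gap of that calendar (Corollary \ref{cor:gap}).
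\item For log utility, known offers, and edge ratios at most $e^\varepsilon$, an explicit adaptive strategy earns $(1-O(\varepsilon^{1/3}))D$, uniformly in the calendar and in the number of events. The exponent is sharp (Theorem \ref{thm:small}).
\end{enumerate}

Several tools come from stochastic optimization with additive rewards. The first result is a prophet inequality in the sense of Krengel and Sucheston \cite{KS}, and its recursion adapts the one that Rusmevichientong, Sumida, and Topaloglu \cite{RST} use for reusable products. Correlation gaps are due to Agrawal et al.\ \cite{ADSY}; see also Yan \cite{Yan} and Chekuri, Vondr\'ak, and Zenklusen \cite{CVZ}. The bound $D$ has the form of the critical-path bound of Meilijson and N\'adas \cite{MN}. Our index plays the part of the surrogate values of Kleinberg, Waggoner, and Weyl \cite{KWW} and Chawla, Christou, and Dang \cite{CCD}. The proof of Theorem \ref{thm:index} uses the variational inequality familiar from rational inattention \cite{MM}. What must be supplied here is the passage from additive rewards to a bankroll that is divisible, compounds, and is evaluated by a concave utility.

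\section{Model and calendars}
There are $m$ events with independent outcomes $X_1,\dots,X_m$. Event $\ell$ has finitely many outcomes $i$, with probabilities $p_{\ell i}>0$, state prices $\pi_{\ell i}>0$, and edge ratios $r_{\ell i}=p_{\ell i}/\pi_{\ell i}$. Throughout, we assume strict overround:
\[
  \sum_i\pi_{\ell i}>1\qquad\text{for every }\ell .
\]

Wagers on event $\ell$ are accepted at date $\ell$ only. The outcome is announced, and the payout credited, at the start of a date $b_\ell\in\{\ell+1,\dots,m+1\}$. The stake is therefore locked on the dates
\[
  I_\ell:=\{\ell,\dots,b_\ell-1\}.
\]
We call $b=(b_1,\dots,b_m)$ the \emph{calendar}. Any finite timetable takes this form when events are numbered by the time at which betting closes. The choice $b_\ell=\ell+1$ is sequential betting, and $b_\ell=m+1$ is the simultaneous model of \cite{LongSupport}.

A \emph{strategy} chooses the vector of wagers $g_t\ge0$ at date $t$ as a function of the outcomes announced so far. Cash starts at $C_1=1$ and obeys
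\begin{equation}\label{eq:cash}
  \pi_t\cdot g_t\le C_t,\qquad
  C_{t+1}=C_t-\pi_t\cdot g_t+\sum_{\ell:\,b_\ell=t+1}g_{\ell,X_\ell}.
\end{equation}
Terminal wealth is $W=C_{m+1}$.

Fix a relative risk aversion $\gamma>0$. For $Z\ge0$ put
\[
  \CE(Z):=\bigl(\E Z^{1-\gamma}\bigr)^{1/(1-\gamma)},\qquad L(Z):=\log\CE(Z),
\]
with $L(Z)=\E\log Z$ when $\gamma=1$. The value of the problem is
\[
  \OPT:=\sup L(W),
\]
taken over all strategies. The functional $\CE$ is monotone, positively homogeneous, and multiplicative over independent factors. It can be computed by iterated conditioning. By the reverse Minkowski inequality it is superadditive:
\begin{equation}\label{eq:super}
  \CE(Z+Z')\ge\CE(Z)+\CE(Z').
\end{equation}

The offers $O_\ell=(p_\ell,\pi_\ell,b_\ell)$ are known constants, except in Section \ref{sec:rule}, which allows the following generalization.

\begin{definition}
We speak of \emph{random offers} when each $O_\ell$ has a known finitely supported law, $X_\ell$ has law $p_\ell$ given $O_\ell$, and the pairs $(O_\ell,X_\ell)$ are independent. An ordinary bettor sees $O_\ell$ at date $\ell$. A \emph{prophet} sees all the offers at date $1$, but learns outcomes only when they are announced.
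\end{definition}

Two examples below use a \emph{near-sure bet of yield $a\ge0$}. This is an event with probabilities $1-\beta,\beta$ and prices $e^{-a},1$, where $\beta$ is small.

\section{Discounted thresholds and the decoupled value}
For $v\ge0$, define the value of event $\ell$ in isolation at \emph{discount} $v$ by
\begin{equation}\label{eq:G}
  G_\ell(v):=\max\bigl\{L(c+g_{X_\ell}):\ c\ge0,\ g\ge0,\ c+e^v\pi_\ell\cdot g=1\bigr\}.
\end{equation}
This function is nonnegative and nonincreasing. In the next proposition we suppress $\ell$. Its first two parts are the known single-event solution \cite{ST,LongSingle,LongSupport}, written for the prices $e^v\pi$.

\begin{proposition}[One event at discounted odds]\label{prop:single}
For each $v\ge0$ there is a unique $\theta=\theta(v)\in(0,1]$ with
\begin{equation}\label{eq:theta}
  \sum_i\min\{p_i/\theta,\ e^v\pi_i\}=1.
\end{equation}
Put $N_i(v):=\max\{e^{-v}r_i,\theta(v)\}$ and $N(v):=N_X(v)$.
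\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item The function $\theta$ is continuous and nondecreasing, and equals $1$ once $e^v\ge\max_ir_i$. It equals $(1-P)/(1-e^vQ)$, where $P$ and $Q$ are the sums of $p_i$ and $\pi_i$ over $\{i:r_i>e^v\theta(v)\}$.
\item We have $\E[1/N(v)]=1$, and $\E[(c+g_X)/N(v)]\le1$ for every $(c,g)$ feasible in \eqref{eq:G}. The maximum is attained by the wealth $N(v)^{1/\gamma}/z$ with cash $\theta(v)^{1/\gamma}/z$, where $z=\E N(v)^{1/\gamma-1}$.
\item If $\gamma=1$, then for all $v,w\ge0$,
\begin{equation}\label{eq:tangent}
  G(w)\ge\E\log\bigl(\theta(v)+e^{v-w}(N(v)-\theta(v))\bigr)\ge G(v)+(1-\theta(v))(v-w).
\end{equation}
Hence $G$ is convex and continuously differentiable, and $G(v)=\int_v^\infty(1-\theta(s))\,ds$.
\end{enumerate}
\end{proposition}

\begin{proof}
The left side of \eqref{eq:theta} is continuous in $\theta$. It equals $e^v\sum_i\pi_i>1$ for small $\theta$, is strictly decreasing once it falls below that value, and is at most $1$ at $\theta=1$. This gives existence and uniqueness. It is also continuous and nondecreasing in $v$, and (a) follows.

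The numbers $q_i=p_i/N_i(v)$ are the summands of \eqref{eq:theta}. They add up to $1$ and satisfy $q_i\le e^v\pi_i$, with equality when $N_i(v)>\theta$. This proves the first sentence of (b) and shows that the proposed portfolio costs exactly $1$. Its marginal utility is proportional to $1/N(v)$, so it is optimal by concavity.

For (c), the middle term of \eqref{eq:tangent} is the value at discount $w$ of the stakes that are optimal at discount $v$. It is convex in $w$. At $w=v$ it equals $G(v)$ and has derivative $-\E[1-\theta(v)/N(v)]=-(1-\theta(v))$. This proves \eqref{eq:tangent}. Thus $G$ has a supporting line at every point, with continuously varying slope, and $G$ vanishes for large $v$.
\end{proof}

For a near-sure bet of yield $a$, we have $G(v)\to(a-v)_+$ as $\beta\to0$. Indeed no stake returns more than $e^{a-v}$ per unit, and the bettor may stake all but an arbitrarily small fixed fraction. The convergence is uniform in $v$, by monotonicity.

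Now charge a rent $u_t\ge0$ for the use of cash at date $t$, and write $u(I)=\sum_{t\in I}u_t$. The \emph{decoupled value} is
\begin{equation}\label{eq:D}
  D:=\min_{u\in\R_+^m}\Bigl\{\sum_{t=1}^m u_t+\sum_{\ell=1}^mG_\ell\bigl(u(I_\ell)\bigr)\Bigr\}.
\end{equation}
For log utility this is a convex program in $m$ variables.

\begin{proposition}[Upper bound for adaptive strategies]\label{prop:upper}
For every $\gamma>0$ and every calendar, $\OPT\le D$.
\end{proposition}

\begin{proof}
Fix $u\ge0$ and a strategy. Put $h_t=\sum_{s\ge t}u_s$ and
\[
  M_t:=e^{h_t}C_t+\sum_{\ell:\,\ell<t<b_\ell}e^{h_{b_\ell}}g_{\ell,X_\ell}.
\]
Then $M_1=e^{h_1}$ and $M_{m+1}=W$. Both $M_t$ and $g_t$ are functions of $X_1,\dots,X_{t-1}$. From \eqref{eq:cash} and $h_{t+1}\le h_t$,
\[
  M_{t+1}\le M_t-e^{h_t}\pi_t\cdot g_t+e^{h_{b_t}}g_{t,X_t}.
\]
If $M_t>0$, the right side is $M_t(c'+g'_{X_t})$, where
\[
  g'=e^{h_{b_t}}g_t/M_t,\qquad c'=1-e^{u(I_t)}\pi_t\cdot g'.
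\]
We have $c'\ge0$ because $e^{h_t}\pi_t\cdot g_t\le e^{h_t}C_t\le M_t$. So $(c',g')$ is feasible in \eqref{eq:G} at discount $u(I_t)$. If $M_t=0$, then $M_{t+1}=0$. Conditioning on $X_1,\dots,X_{t-1}$ gives
\[
  \CE(M_{t+1})\le e^{G_t(u(I_t))}\CE(M_t).
\]
Iterate over $t$.
\end{proof}

\section{The discounted rule}\label{sec:rule}
Allow random offers, so that $G_\ell$ and $b_\ell$ depend on $O_\ell$. Define numbers $V_{m+1}=0$ and, backwards in $\ell$,
\begin{equation}\label{eq:recursion}
  V_\ell:=V_{\ell+1}+L\bigl(e^{G_\ell(V_{\ell+1}-V_{b_\ell})}\bigr),
\end{equation}
where $L$ is taken over the offer. For known offers this reads
\[
  V_\ell=V_{\ell+1}+G_\ell(V_{\ell+1}-V_{b_\ell}).
\]
The sequence is nonincreasing, so each discount is nonnegative.

The \emph{discounted rule} is the following. At date $\ell$, solve the single-event problem at discount $v=V_{\ell+1}-V_{b_\ell}$, obtaining $(c,g)$. Keep the fraction $c$ of the available cash and stake the fraction $e^v\pi_{\ell i}g_i$ on outcome $i$. The rule never looks at unsettled positions. For known offers, computing it takes time linear in the total number of outcomes, once each event has been sorted.

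\begin{theorem}[Half of the optimum on every calendar]\label{thm:half}
Let $\gamma>0$, and allow random offers.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item The discounted rule satisfies $L(W)\ge V_1$.
\item Every strategy of a prophet satisfies $L(W)\le2V_1$. For known offers,
\[
  V_1\le\OPT\le D\le2V_1.
\]
\item For every $\alpha>1/2$ there is a problem with two random offers in which no ordinary strategy attains $\alpha$ times the prophet's optimal value.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The rule is linear in cash. Let $Z_t$ be the terminal wealth that it produces from one unit of cash at date $t$. Then $Z_{m+1}=1$, and $Z_t$ depends only on the pairs $(O_k,X_k)$ with $k\ge t$. With $v,c,g$ as in the rule,
\[
  Z_\ell=c\,Z_{\ell+1}+e^vg_{X_\ell}Z_{b_\ell}.
\]
Suppose that $\CE(Z_t)\ge e^{V_t}$ for all $t>\ell$. Condition on $(O_\ell,X_\ell)$, which is independent of those $Z_t$. The variables $Z_{\ell+1}$ and $Z_{b_\ell}$ are dependent, but \eqref{eq:super} applies regardless and gives
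\[
  \CE(Z_\ell\mid O_\ell,X_\ell)\ge c\,e^{V_{\ell+1}}+e^vg_{X_\ell}e^{V_{b_\ell}}
  =e^{V_{\ell+1}}(c+g_{X_\ell}).
\]
Taking certainty equivalents over $X_\ell$ and then over $O_\ell$ yields $\CE(Z_\ell)\ge e^{V_\ell}$. Finally, $W=Z_1$.

(b) Put $u_t=V_t-V_{t+1}\ge0$. Then $\sum_tu_t=V_1$ and $u(I_\ell)\ge V_{\ell+1}-V_{b_\ell}$. Given all the offers, Proposition \ref{prop:upper} shows that
\[
  \CE(W\mid O_1,\dots,O_m)\le e^{V_1}\prod_\ell e^{G_\ell(V_{\ell+1}-V_{b_\ell})}.
\]
The factors are independent. By \eqref{eq:recursion}, $L(W)\le V_1+\sum_\ell(V_\ell-V_{\ell+1})=2V_1$. For known offers, the same $u$ gives $D\le2V_1$.

(c) Take $b_1=b_2=3$ and $q\in(0,1)$. The first offer is a near-sure bet of yield $\delta$. The second is a near-sure bet whose yield is $\delta/q$ with probability $q$, and $0$ otherwise. An ordinary bettor fixes the first stake before seeing the second offer, so
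\[
  \CE(W)\le\E W\le\max\{e^\delta,\ 1-q+qe^{\delta/q}\}=1+\delta+O(\delta^2).
\]
The prophet can play the better offer alone. As $\beta\to0$, the value of doing so tends to $L(Z)$, where $Z=e^{\delta/q}$ with probability $q$ and $Z=e^\delta$ otherwise. This is $(2-q)\delta+O(\delta^2)$. Choose $q$, then $\delta$, then $\beta$ small.
\end{proof}

\begin{corollary}[A stationary stream of offers]\label{cor:stationary}
Let $b_\ell=\min\{\ell+d_\ell,m+1\}$, where the triples $(p_\ell,\pi_\ell,d_\ell)$ are independent with a common finitely supported law and the durations $d_\ell$ are positive integers. Let $\rho\ge0$ be the unique solution of
\[
  \rho=L\bigl(e^{G_1((d_1-1)\rho)}\bigr).
\]
Using the discount $(d_\ell-1)\rho$ at every date gives $L(W)\ge\rho m$. A prophet obtains at most $2\rho m+O(1)$ as $m\to\infty$.
\end{corollary}

\begin{proof}
The right side of the equation is continuous, nonnegative, and nonincreasing in $\rho$, so the solution exists and is unique. The induction in Theorem \ref{thm:half}(a) works with $V_t=\rho(m+1-t)$, since $(d_\ell-1)\rho+V_{b_\ell}\ge V_{\ell+1}$. For the upper bound take $u_t=\rho$. Then $u(I_\ell)=d_\ell\rho$ for every offer, except at a bounded number of final dates.
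\end{proof}

Thus a bettor may discount each payout at the growth rate that the rule itself guarantees, and then treat the event as if it were the only one.

\section{The threshold as a distribution function}
From now on $\gamma=1$ and the offers are known. Let $u$ minimize \eqref{eq:D}, and put
\[
  v_\ell:=u(I_\ell),\qquad x_\ell:=1-\theta_\ell(v_\ell).
\]
Since $G_\ell'=-(1-\theta_\ell)$, the first-order conditions say that
\begin{equation}\label{eq:packing}
  \sum_{\ell:\,t\in I_\ell}x_\ell\le1\qquad\text{for every date }t,
\end{equation}
with equality when $u_t>0$. Therefore $\sum_tu_t=\sum_\ell x_\ell v_\ell$, and
\begin{equation}\label{eq:Dprimal}
  D=\sum_\ell\bigl(x_\ell v_\ell+G_\ell(v_\ell)\bigr).
\end{equation}

\begin{definition}
The \emph{index} of event $\ell$ is a random variable $Y_\ell\ge0$ with
\[
  \Prob(Y_\ell\le v)=\theta_\ell(v)\qquad(v\ge0).
\]
Indices of different events are independent. A set of events is \emph{compatible} if its intervals $I_\ell$ are pairwise disjoint, and $\mathcal S$ denotes the family of compatible sets.
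\end{definition}

By Proposition \ref{prop:single}, the only atom of $Y_\ell$ is at $0$, and $G_\ell(v)=\E(Y_\ell-v)_+$.

\begin{theorem}[Index bound]\label{thm:index}
For log utility and known offers, on every calendar,
\[
  \E\max_{S\in\mathcal S}\sum_{\ell\in S}Y_\ell\ \le\ \OPT\ \le\ D.
\]
\end{theorem}

\begin{proof}
Only the lower bound remains to be proved. Couple the index of each event to its outcome by setting
\begin{equation}\label{eq:coupling}
  \Prob(Y_\ell\le v\mid X_\ell=i)=\frac{\theta_\ell(v)}{N_{\ell i}(v)}
  =\min\Bigl\{1,\ \frac{e^v\theta_\ell(v)}{r_{\ell i}}\Bigr\},\qquad v\ge0,
\end{equation}
independently across events. The last expression is a distribution function. Its average over $i$ is $\theta_\ell(v)$, because $\E[1/N_\ell(v)]=1$. So the indices have the required laws.

Let $S$ be the compatible set of largest total index among those containing only events of positive index. It is almost surely unique. Define the random \emph{ticket}
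\[
  T:=\{(\ell,X_\ell):\ell\in S\}.
\]
For a possible ticket $\tau$, write $\mu(\tau)=\Prob(T=\tau)$ and $\pi(\tau)=\prod_{(\ell,i)\in\tau}\pi_{\ell i}$.

The strategy opens an account of size $\mu(\tau)$ for each $\tau$, and stakes the whole account on the legs of $\tau$ in turn. This is feasible, since each leg settles by the date of the next. It uses only the law of $T$, not its realization. Its terminal wealth is
\[
  W=\sum_{\tau\text{ consistent with }X}\frac{\mu(\tau)}{\pi(\tau)}
  \ \ge\ \E\left[\frac{\mu(T)}{\pi(T)\,\mu(T\mid X)}\,\middle|\,X\right],
\]
where $\mu(\tau\mid X)=\Prob(T=\tau\mid X)$. Jensen's inequality gives
\begin{equation}\label{eq:variational}
  \E\log W\ge-\E\log\pi(T)-\mathcal I(T;X),
\end{equation}
where $\mathcal I$ denotes mutual information. Let $H_\ell=(X_k,Y_k)_{k\ne\ell}$. By the chain rule, and because $X_\ell$ is independent of $H_\ell$,
\begin{equation}\label{eq:chain}
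  \mathcal I(T;X)=\sum_\ell\mathcal I(T,X_1,\dots,X_{\ell-1};X_\ell)
  \le\sum_\ell\mathcal I(T;X_\ell\mid H_\ell).
\end{equation}

Fix $\ell$ and condition on $H_\ell$. Let $v$ be the largest total index of a compatible set avoiding $\ell$, minus the largest total index of a set that avoids $\ell$ and stays compatible when $\ell$ is added. Then $v\ge0$, and almost surely $\ell\in S$ exactly when $Y_\ell>v$. On either side of this threshold, $S\setminus\{\ell\}$ is determined by $H_\ell$. Hence $T$ is conditionally a function of
\[
  J:=\begin{cases}X_\ell,&Y_\ell>v,\\ *,&Y_\ell\le v,\end{cases}
\]
and its conditional information about $X_\ell$ is at most $\mathcal I(J;X_\ell)$.

Suppress $\ell$. By \eqref{eq:coupling}, the likelihood ratio $\Prob(J=j\mid X)/\Prob(J=j)$, evaluated at $j=J$, equals $1/p_X$ on $\{Y>v\}$ and $1/N(v)$ on $\{Y\le v\}$. Moreover $r_X=e^vN(v)$ almost surely on $\{Y>v\}$. Therefore
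\begin{align*}
  -\E\bigl[\one_{\{Y>v\}}\log\pi_X\bigr]-\mathcal I(J;X)
  &=\E\bigl[\one_{\{Y>v\}}\log r_X\bigr]+\E\bigl[\one_{\{Y\le v\}}\log N(v)\bigr]\\
  &=v\,\Prob(Y>v)+G(v)\\
  &=\E\bigl[Y\one_{\{Y>v\}}\bigr].
\end{align*}
Average over $H_\ell$ and sum over $\ell$. By \eqref{eq:variational} and \eqref{eq:chain}, $\E\log W\ge\sum_\ell\E[Y_\ell\one_{\{\ell\in S\}}]$, which is the claim.
\end{proof}

For $x\in[0,1]^m$, let $R(x)$ contain each $\ell$ independently with probability $x_\ell$. The \emph{correlation gap} of the calendar is
\begin{equation}\label{eq:kappa}
  \kappa(b):=\inf_{x,w}\ \frac{\E\max\bigl\{\sum_{\ell\in S}w_\ell:\ S\in\mathcal S,\ S\subseteq R(x)\bigr\}}{\sum_\ell w_\ell x_\ell},
\end{equation}
where $w\ge0$, the vector $x\ge0$ satisfies \eqref{eq:packing}, and the denominator is positive. It depends only on which events overlap.

\begin{corollary}[Exact worst case on each calendar]\label{cor:gap}
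For log utility, known offers, and any calendar $b$,
\[
  \inf\frac{\OPT}{D}=\kappa(b),
\]
where the infimum is over all probabilities and prices with $D>0$. Moreover $\inf_b\kappa(b)=1/2$.
\end{corollary}

\begin{proof}
Take $x_\ell,v_\ell$ from \eqref{eq:Dprimal}. Let $w_\ell=\E[Y_\ell\mid Y_\ell>v_\ell]$, or $w_\ell=0$ if $x_\ell=0$. Then $D=\sum_\ell w_\ell x_\ell$, and $R=\{\ell:Y_\ell>v_\ell\}$ has the law of $R(x)$. Given $R$, choose its compatible subset of largest $w$-weight. The conditional expected total index of this subset is its $w$-weight. Theorem \ref{thm:index} therefore gives $\OPT\ge\kappa(b)D$.

Conversely, take $x,w$ as in \eqref{eq:kappa}. By continuity we may assume $0<x_\ell<1$ and $w_\ell>0$. Give event $\ell$ two outcomes, with probabilities $x_\ell,1-x_\ell$ and prices $e^{-Mw_\ell},1$. Let $R$ be the set of events in which the first outcome occurs.

Under any strategy, each portion of the initial bankroll passes through a compatible set of events. It is multiplied by at most $e^{Mw_\ell}$ at an event $\ell\in R$, and by at most $1$ elsewhere. So $\OPT$ is at most $M$ times the numerator in \eqref{eq:kappa}. On the other hand, staking half of the bankroll on the first outcome shows that $G_\ell(v)\ge x_\ell(Mw_\ell-v)-\log2$. With \eqref{eq:packing}, this gives
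\[
  D\ge M\sum_\ell w_\ell x_\ell-m\log2.
\]
Letting $M\to\infty$ proves the first assertion.

Theorem \ref{thm:half}(b) now implies $\kappa(b)\ge1/2$. For the reverse, take $b_\ell=\min\{\ell+d,m+1\}$, $x_\ell=1/d$, and $w_\ell=1$. A largest compatible subset of $R(x)$ is found greedily from the left. The gaps between successive choices are independent with mean $(d-1)+d$. By the elementary renewal theorem, the ratio in \eqref{eq:kappa} tends to $d/(2d-1)$ as $m\to\infty$. Let $d\to\infty$.
\end{proof}

\begin{corollary}[Simultaneous events]\label{cor:simultaneous}
For $m$ simultaneous events and log utility,
\[
  \int_0^\infty\Bigl(1-\prod_\ell\theta_\ell(v)\Bigr)dv
  \ \le\ \OPT\ \le\
  D=\int_0^\infty\min\Bigl\{1,\sum_\ell\bigl(1-\theta_\ell(v)\bigr)\Bigr\}dv,
\]
and the worst value of $\OPT/D$ is $1-(1-1/m)^m$. The lower bound is earned by staking
\begin{equation}\label{eq:stakes}
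  \E\bigl(p_{\ell i}-e^{\zeta_\ell}\theta_\ell(\zeta_\ell)\,\pi_{\ell i}\bigr)_+
\end{equation}
on outcome $i$ of event $\ell$, where $\zeta_\ell\ge0$ has distribution function $\prod_{k\ne\ell}\theta_k$.
\end{corollary}

\begin{proof}
Compatible sets have at most one element, so the left side is the bound $\E\max_\ell Y_\ell$ of Theorem \ref{thm:index}. By \eqref{eq:coupling}, the account of the ticket $\{(\ell,i)\}$ is \eqref{eq:stakes}, with $\zeta_\ell$ the largest of the other indices.

In \eqref{eq:D} it is best to put all rent on date $m$. Thus $D=\min_{v\ge0}\{v+\sum_\ell G_\ell(v)\}$, which is the stated integral because $\sum_\ell(1-\theta_\ell)$ is nonincreasing. With $s=\sum_\ell(1-\theta_\ell)$, the arithmetic--geometric mean inequality and concavity give
\[
  1-\prod_\ell\theta_\ell\ge1-(1-s/m)^m\ge\bigl(1-(1-1/m)^m\bigr)\min\{1,s\}.
\]
The constant is attained in \eqref{eq:kappa} by $x_\ell=1/m$ and $w_\ell=1$.
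\end{proof}

The portfolio \eqref{eq:stakes} averages the isolated Kelly stakes over a random discount. Since $\zeta_\ell=0$ with positive probability, its support is exactly the optimal support found in \cite{LongSupport}.

\section{Small edges}
The extremal examples in Corollary \ref{cor:gap} have enormous odds. With small edges the decoupled value becomes accurate. This is not a local expansion, since the number of events is unrestricted and wealth may change by a large factor while a single bet is pending.

\begin{theorem}[Sharp uniform error for small edges]\label{thm:small}
There are absolute constants $K_0,k_0,\varepsilon_0>0$ such that the following hold for log utility, known offers, and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $r_{\ell i}\le e^\varepsilon$ for all $\ell,i$, then on every calendar
\[
  (1-K_0\varepsilon^{1/3})D\le\OPT\le D.
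\]
\item There is a problem with all $r_{\ell i}\le e^\varepsilon$, with $D>0$, and with $\OPT\le(1-k_0\varepsilon^{1/3})D$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Put $\eta=\varepsilon^{1/3}$, and assume $\eta<1/2$. The letter $K$ denotes an absolute constant that may change from line to line.

\smallskip
\emph{Step 1: unit bets.} Take $v_\ell,x_\ell$ from \eqref{eq:Dprimal}. The \emph{unit bet} on event $\ell$ buys $e^{v_\ell}(N_{\ell i}(v_\ell)-\theta_\ell(v_\ell))$ claims on outcome $i$. It costs $x_\ell$. Let $Z_\ell$ be its net gain, and put $a_\ell=\E\log(1+Z_\ell)$. Then
\[
  1+Z_\ell=\theta_\ell(v_\ell)+e^{v_\ell}\bigl(N_\ell(v_\ell)-\theta_\ell(v_\ell)\bigr)
  \in\bigl[N_\ell(v_\ell),\,e^\varepsilon\bigr].
\]
For the upper endpoint, note that either $x_\ell=0$ and $Z_\ell=0$, or $e^{v_\ell}N_\ell(v_\ell)\le\max_ir_{\ell i}$. By \eqref{eq:tangent} with $w=0$, we have $a_\ell\ge x_\ell v_\ell+G_\ell(v_\ell)\ge0$. Hence
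\begin{equation}\label{eq:unit}
  A:=\sum_\ell a_\ell\ge D,\qquad
  \E\frac1{1+Z_\ell}\le1,\qquad
  a_\ell\le\E Z_\ell\le(e^\varepsilon-1)x_\ell\le2\varepsilon x_\ell.
\end{equation}
For $y\le1$, comparison of second derivatives gives $e^y-1-y\le e^2(e^{-y}-1+y)$. Substitute $y=\log(1+Z_\ell)$ and note that $\E[e^{-y}-1+y]\le a_\ell$. Since $Z_\ell^2/(1+Z_\ell)=e^y-2+e^{-y}$ and $1+Z_\ell\le e$, we obtain
\begin{equation}\label{eq:moments}
  \E\frac{Z_\ell^2}{1+Z_\ell}\le Ka_\ell,\qquad
  \E Z_\ell^2\le Ka_\ell,\qquad
  0\le\E Z_\ell\le Ka_\ell.
\end{equation}

Measure the growth that settles between two dates by
\[
  A(s,t):=\sum_{j:\,s<b_j\le t}a_j,\qquad \delta_\ell:=A(\ell,b_\ell).
\]
The condition $\ell<b_j\le b_\ell$ means $b_j-1\in I_\ell$. So \eqref{eq:unit} and \eqref{eq:packing} give
\begin{equation}\label{eq:overlap}
  \sum_\ell a_\ell\delta_\ell
  \le2\varepsilon\sum_ja_j\sum_{\ell:\,b_j-1\in I_\ell}x_\ell
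  \le2\varepsilon A.
\end{equation}

\smallskip
\emph{Step 2: the strategy.} Let $B$ be book wealth, that is, cash plus the cost of all unsettled bets. Process settlements due at the same date one at a time, in numerical order. Let $B(t)$ be book wealth after those due at date $t$. The strategy buys $\sigma_\ell$ unit bets at date $\ell$, so $B$ changes by $\sigma_\ell Z_\ell$ when $\ell$ settles, and changes at no other time.

Call date $\ell$ \emph{blocked} if $\sigma_k>(1-\eta)B(\ell)$ for some earlier unsettled event $k$, and \emph{open} otherwise. Set $\sigma_\ell=0$ at a blocked date. At an open date set
\[
  \sigma_\ell=\omega_\ell B(\ell),\qquad
  \omega_\ell:=\bigl(1-2\eta-\delta_\ell/\eta^2\bigr)_+.
\]
After betting at an open date $\ell$, the unsettled bets cost at most $(1-\eta)B(\ell)$, by \eqref{eq:packing}. Cash is then at least $\eta B(\ell)$, and it does not fall before the next open date. The strategy is therefore feasible, $B$ stays positive, and
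\begin{equation}\label{eq:reserve}
  B\ge\eta\sigma_k\quad\text{both just before and just after the settlement of }k.
\end{equation}

\smallskip
\emph{Step 3: fluctuations.} For $k\le t$, let $\Delta_{k,t}$ be the smaller of $1$ and the maximum of $|B/B(k)-1|$ over all settlement steps from date $k$ to date $t$. We claim that, conditionally on any history that makes date $k$ open,
\begin{equation}\label{eq:fluct}
  \E\Delta_{k,t}^2\le KA(k,t).
\end{equation}
We may assume $A(k,t)\le1$. Stop $B$ when it first exceeds $2B(k)$. Every bet settled up to and including that step has $\sigma_j\le2B(k)$. For $j\le k$ this holds because date $k$ is open, and for $j>k$ because $\sigma_j\le B(j)$.

Each $\sigma_j$ is fixed before $X_j$ is announced. By \eqref{eq:moments}, the stopped process $B/B(k)-1$ is the sum of a drift bounded by $KA(k,t)$ and a martingale of variance at most $KA(k,t)$. Its largest absolute value is at least $\Delta_{k,t}$. Doob's inequality proves \eqref{eq:fluct}.

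\smallskip
\emph{Step 4: blocking is rare.} Suppose that $k$ blocks $\ell$. Then $k$ is open, $\omega_k>0$, and $\delta_k\ge A(k,\ell)$. Hence
\begin{equation}\label{eq:drop}
  \frac{B(\ell)}{B(k)}<\frac{\omega_k}{1-\eta}\le1-\eta-\frac{A(k,\ell)}{\eta^2}.
\end{equation}
Divide the dates $k<\ell$ into classes. Class $0$ has $A(k,\ell)\le\eta^3$, and class $n\ge1$ has $2^{n-1}\eta^3<A(k,\ell)\le2^n\eta^3$. If $k$ is in class $n$, then \eqref{eq:drop} gives $B(\ell)/B(k)<1-y_n$, where $y_n=2^{n-1}\eta$. In particular $y_n<1$.

Let $s$ be the first open date in class $n$. We must have $\Delta_{s,\ell}>y_n/2$, since otherwise
\[
  \frac{B(\ell)}{B(k)}\ge\frac{1-y_n/2}{1+y_n/2}\ge1-y_n.
\]
Whether $s$ equals a given date is known at that date, so \eqref{eq:fluct} applies. By Markov's inequality, class $n$ blocks $\ell$ with probability at most $K2^n\eta^3/y_n^2\le K\eta2^{-n}$. Summing over $n$,
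\begin{equation}\label{eq:blocked}
  \Prob(\ell\text{ is blocked})\le K\eta.
\end{equation}

\smallskip
\emph{Step 5: growth at a settlement.} Suppose that $\ell$ is open, and condition on the history just before it settles. Let $B^-$ be book wealth at that moment, and put
\[
  \xi=\sigma_\ell/B^-,\qquad
  \Delta=\min\bigl\{1,|B^-/B(\ell)-1|\bigr\}\le\Delta_{\ell,b_\ell}.
\]
The conditional expected change of $\log B$ is $\varphi(\xi)=\E\log(1+\xi Z_\ell)$.

If $\xi\le1$, concavity gives $\varphi(\xi)\ge\xi a_\ell$, and $\xi\ge\omega_\ell(1-\Delta)\ge\omega_\ell-\Delta$.

If $\xi>1$, then $1-1/\xi\le\Delta$. By \eqref{eq:reserve}, $\xi\le1/\eta$ and $1+\xi Z_\ell\ge\eta\xi$ for every outcome. Apply $\log(1+y)\ge y-y^2/(1+y)$ to $y=(\xi-1)Z_\ell/(1+Z_\ell)$, whose mean is nonnegative by \eqref{eq:unit}. With \eqref{eq:moments}, this gives
\[
  \varphi(\xi)\ge a_\ell-(\xi-1)^2\,\E\frac{Z_\ell^2}{(1+Z_\ell)(1+\xi Z_\ell)}
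  \ge a_\ell-Ka_\ell\frac{(\xi-1)^2}{\eta\xi}
  \ge a_\ell\Bigl(1-\frac{K\Delta^2}{\eta^2}\Bigr).
\]

Since $\Delta\le\eta+\Delta^2/\eta^2$, both cases yield $\varphi(\xi)\ge a_\ell(\omega_\ell-\eta-K\Delta^2/\eta^2)$. A blocked date contributes zero. By \eqref{eq:fluct} and \eqref{eq:blocked}, the unconditional expected change of $\log B$ at this settlement is at least
\[
  a_\ell\bigl(1-K\eta-K\delta_\ell/\eta^2\bigr).
\]
Book wealth starts at $1$ and ends at $W$. Summing and using \eqref{eq:overlap},
\[
  \E\log W\ge A\bigl(1-K\eta-K\varepsilon/\eta^2\bigr)\ge A(1-K_0\eta).
\]
As $A\ge D$, this proves (a) once $\varepsilon_0$ is small enough that $K_0\eta\le1$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
The example has one long bet and a run of short ones. The decoupled value reserves enough cash for one short bet at a time, but after a loss that reserve is gone.

Let $n$ be large, $f=1/n$, and $m=n+1$. Event $1$ is a near-sure bet of yield $f^3$, with $b_1=m+1$. Each event $\ell\ge2$ has $b_\ell=\ell+1$ and two outcomes, a win and a loss, with
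\[
  \text{probabilities }\ 1-f^2,\ f^2
  \qquad\text{and prices }\ 1-\frac{f^2}{1-f},\ 1.
\]
The edge ratio of a win is $r=1+f^3+O(f^4)$, so all edge ratios are at most $e^{2f^3}$. By \eqref{eq:theta}, a short event has $\theta_\ell(0)=1-f$. Its Kelly wealth $N_\ell(0)$ is $r$ after a win and $1-f$ after a loss. Its value $G_0:=G_\ell(0)$ is at most $f(r-1)=O(f^4)$.

Taking $u=0$ shows that $D\le f^3+nG_0=O(f^3)$. Choose $\beta$ so small that $G_1(v)\ge(1-f)(f^3-v)-f^6$ for all $v\ge0$. For $\ell\ge2$, \eqref{eq:tangent} gives $G_\ell(v)\ge G_0-fv$. Inserting these bounds into \eqref{eq:D},
\begin{equation}\label{eq:Dlower}
  D\ge(1-f)f^3+nG_0-f^6.
\end{equation}

Consider any strategy, and let $y$ be the cash that it keeps at date $1$. Then
\[
  W\le W':=(1-y)e^{f^3}+F,
\]
where $F\ge0$ is the result of betting $y$ on the short events. Put
\[
  \Pi=\prod_{\ell\ge2}N_\ell(0),\qquad \lambda=y+(1-y)e^{f^3}.
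\]
Proposition \ref{prop:single}(b), applied date by date, gives $\E[W'/\Pi]\le\lambda$. With $\psi(z)=z-1-\log z\ge0$, it follows that
\[
  \E\log W\le\log\lambda+nG_0-\E\,\psi\Bigl(\frac{W'}{\lambda\Pi}\Bigr).
\]
Here $\log\lambda\le(1-y)f^3+f^6$. Combining this with \eqref{eq:Dlower},
\begin{equation}\label{eq:deficit}
  D-\E\log W\ge(y-f)f^3+\E\,\psi\Bigl(\frac{W'}{\lambda\Pi}\Bigr)-2f^6.
\end{equation}

We have $W'/\lambda\ge1-y$, and $\psi$ increases on $[1,\infty)$. For $k=1,2$, exactly $k$ short bets lose with probability $(1+o(1))f^k/k!$, and in that case $\Pi=1-kf+O(f^2)$. There are three cases.
\begin{itemize}[leftmargin=1.6em]
\item If $y\ge\frac54f$, the first term in \eqref{eq:deficit} is at least $f^4/4$.
\item If $\frac{15}{16}f\le y<\frac54f$, the first term is at least $-f^4/16$. The case of two losses contributes at least $(\frac9{64}+o(1))f^4$ to the second term.
\item If $y<\frac{15}{16}f$, the first term is at least $-f^4$. The case of one loss contributes at least $(\frac1{512}+o(1))f^3$ to the second term.
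\end{itemize}
Thus $D-\OPT\ge f^4/16$ for large $n$, while $D=O(f^3)$. Take $n=\lceil(2/\varepsilon)^{1/3}\rceil$.
\end{proof}

\begin{remark}[Parlays with at most $k$ legs]\label{rem:parlay}
The lower bound of Theorem \ref{thm:index} uses only that $\mathcal S$ contains the singletons, is closed under subsets, and has its tickets available at multiplicative prices. It therefore applies to simultaneous events with all parlays of at most $k$ legs, and gives the expected sum of the $k$ largest indices.

For an upper bound, Proposition \ref{prop:single}(b) shows that $\E[W/\prod_\ell N_\ell(v)]\le e^{kv}$ for every such portfolio. Optimal growth is therefore at most
\[
  \min_{v\ge0}\Bigl\{kv+\sum_\ell G_\ell(v)\Bigr\}
  =\int_0^\infty\min\Bigl\{k,\sum_\ell\bigl(1-\theta_\ell(v)\bigr)\Bigr\}dv.
\]
A sum $\Sigma$ of independent Bernoulli variables satisfies $\E\min\{k,\Sigma\}\ge(1-k^ke^{-k}/k!)\min\{k,\E\Sigma\}$; see Yan \cite{Yan}. Applied to the number of indices above $v$, this shows that optimal growth is at least $1-k^ke^{-k}/k!$ times the integral.
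\end{remark}

\begin{remark}[Knowing the offers]\label{rem:known}
The example in Theorem \ref{thm:half}(c) has arbitrarily small edges. Theorem \ref{thm:small} thus separates two costs. For known offers and log utility, the relative error of decoupling vanishes with the edge. The relative cost of not knowing future offers does not.
\end{remark}

\begin{remark}[Scope of the sharpness statements]\label{rem:scope}
Corollary \ref{cor:gap} and Theorem \ref{thm:small}(b) measure the accuracy of the decoupled value $D$. They do not rule out better approximations of $\OPT$ by methods that couple the events. Both concern log utility. For $\gamma\ne1$ and known offers we have proved $D/2\le\OPT\le D$, but we have not determined the best constant.
\end{remark}

\end{document}
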